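\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newcommand{\one}{\mathbf 1}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Exact Minimax Risk for Distribution Estimation with Repeated Current-Status Examinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one examination per subject, the distribution of an event time is polynomially harder to estimate than under complete observation. This paper determines how much of that loss remains when each subject is examined $K$ times on an optimal schedule. Two examinations remove all but a logarithmic factor. For distributions on $[0,1]$ with bounded density, the minimax integrated squared error over all estimators and all adaptive schedules is asymptotic to $\log^2n/\{4\pi^2(K-1)n\}$ when $2\le K=o(\log^2n)$, against order $n^{-2/3}$ when $K=1$. The exact constant is also found with covariates, and the complete-data rate is attainable if and only if $K\gtrsim\log^2n$. With two suitably spaced examinations, a neural-network estimator and the nonparametric maximum likelihood estimator attain complete-data rates up to logarithms, and normal confidence intervals have length of order $n^{-1/2}\log n$.
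\end{abstract}

\section{Introduction}

In a current-status study, each subject is seen once, and the record shows only whether the event has already happened. For an event time $Y$, an examination time $Z$ and covariates $X\in[0,1]^p$, the response and the target of estimation are
\[
B=\one(Y\le Z),\qquad g_0(z,x)=P(Y\le z\mid X=x).
\]

\citet{wu} showed that, under H\"older smoothness $\beta$, a neural-network sieve estimator of $g_0$ converges at rate $n^{-\beta/(2\beta+p+1)}$ up to logarithms. This is $o(n^{-1/4})$, as is commonly required for inference, when $\beta>(p+1)/2$. They also noted that the same binary criterion had been used by \citet{zhou} for completely observed outcomes, which can be compared with any number of thresholds. Under complete observation the optimal rate is
\[
n^{-\rho},\qquad \rho=\frac{\beta}{2\beta+p};
\]
see \citet{pic} for $\beta\le1$. A single examination therefore makes time act as an extra covariate. How many thresholds per subject are needed to close the gap, and where should they be placed?

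Existing theory suggests that a few more examinations help little. Without covariates, the rate is $n^{-1/3}$ for one examination \citep{gw}. For two examinations with a bounded positive joint density, the pointwise minimax rate improves only to $(n\log n)^{-1/3}$ \citep{birge,gk}. These results take the law of the examination times as given. So do the conditional rates of \citet{plancade} and the general characterization of \citet{pw}.

Here the schedule is optimized together with the estimator. The main result is that $K$ examinations, with $2\le K=o(\log^2n)$, have asymptotically the same minimax risk as ordinary regression on $X$ with noise variance
\begin{equation}\label{tau}
\tau=\frac{\rho^2\log^2n}{\pi^2(K-1)}.
\end{equation}
Thus the second examination removes the time dimension from the rate, and order $\log^2n$ examinations are necessary and sufficient to remove the remaining logarithm. The optimal gap between visits is random and roughly uniform on a logarithmic scale. It ranges down to order $n^{-\rho}$, so the result concerns studies in which closely spaced, error-free examinations are possible.

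Several ingredients come from elsewhere. Assigning subjects to different dyadic scales is familiar from private range queries \citep{cormode}. Fourier methods for interval censoring were studied by \citet{hall}. Our weights are those of heteroscedastic deconvolution \citep{dm} and of \citet{pinsker}. The lower bound combines the van Trees inequality \citep{gl} with a bound on the information in a quantized sample, in the spirit of \citet{barnes}. The likelihood analysis uses an integral equation of the kind studied by \citet{gg}.

Section~\ref{sec:method} describes the schedules and estimators. Section~\ref{sec:rate} proves the minimax theorem, and then treats neural networks, confidence intervals and maximum likelihood.

\section{Estimation under Repeated Current-Status Observation}\label{sec:method}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. The case $p=0$ means that there are no covariates, and then $\rho=1/2$. Write $L=\log n$, let $\|\cdot\|$ be the norm of $L_2[0,1]$, and measure error by
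\[
d^2(g,g_0)=\int_0^1E\{g(z,X)-g_0(z,X)\}^2\,dz .
\]
For an interval $I$, $|I|$ is its length and $u(I)$ is the increment of a function $u$ over $I$. Constants $c,C>0$ may change from line to line. They do not depend on $n$, $K$ or the tuning parameter $\eta$.

A \emph{schedule} performs examinations one after another. The next subject and the next time in $[0,1]$ may depend on all covariates, all earlier results and an independent random variable $\omega$. Each subject is examined at most $K$ times, at increasing times.

For the minimax problem, let $X$ be uniform on $[0,1]^p$. Let $\{\phi_\nu:\nu\in\mathbb Z^p\}$ be the real orthonormal trigonometric tensor basis, and put $g_\nu(z)=\int g(z,x)\phi_\nu(x)\,dx$. Fix $\beta,R>0$ and $\Lambda>1$. Let $\mathcal G$ consist of the conditional distribution functions on $[0,1]$ whose densities are bounded by $\Lambda$ and which satisfy the Sobolev condition
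\[
\sum_\nu|\nu|^{2\beta}\|g_\nu\|^2\le R^2 .
\]
Define
\[
\mathcal R_n(K)=\inf_{\text{schedules}}\ \inf_{\widehat g}\ \sup_{g_0\in\mathcal G}E\,d^2(\widehat g,g_0).
\]

\paragraph{The optimal schedule.}
Let $2\le K\le L^2$, $0<\eta<1/10$ and $N=\lceil n^\rho\rceil$. Identify $[0,1]$ with a circle. Independently for each subject, draw a uniform point $U$ and an independent gap $\ell$. With probability $\eta$ take $\ell=1/K$. Otherwise draw $\ell$ from the density proportional to $1/\ell$ on $[\eta/N,1/K]$. Examine the subject, in chronological order, at
\[
U,\ U+\ell,\ \ldots,\ U+(K-1)\ell\pmod 1 .
\]
The results show which of the $K$ arcs contains $Y$. Let $D$ be its length and $M$ its midpoint. With $\sinc u=\sin(\pi u)/(\pi u)$ and $\lambda_k=E\sinc^2(kD)$, define
\begin{equation}\label{xi}
\xi(z)=z-\frac12+\one(Y\le U)+\sum_{k=1}^N\frac{\sinc(kD)\sin\{2\pi k(z-M)\}}{\pi k\lambda_k}.
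\end{equation}
The law of $D$, and hence $\lambda_k$, does not depend on $g_0$. The estimator is
\begin{equation}\label{est}
\widetilde g_n(z,x)=\sum_\nu w_\nu\phi_\nu(x)\,\frac1n\sum_{i=1}^n\xi_i(z)\phi_\nu(X_i),
\qquad w_\nu=(1-|\nu/m|^\beta)_+,
\end{equation}
with $m$ chosen below. Projecting an estimate onto the nondecreasing $[0,1]$-valued functions of $z$ can only reduce $d$.

\paragraph{The neural-network estimator.}
Now let $K=2$. Suppose that the times $Z_1<Z_2$ are drawn independently across subjects, and independently of $Y$ given $X$, from a known conditional density $q_n$. Call this design \emph{multiscale} if
\begin{equation}\label{design}
\frac{c}{L(v-u)}\le q_n(u,v\mid x)\le\frac{C}{L(v-u)}
\qquad\text{for } u,v\in[0,1],\ v-u\ge n^{-1/2}.
\end{equation}
Put $B_j=\one(Y\le Z_j)$, and let $J$ be the largest integer with $2^{-J-1}\ge n^{-1/2}$. For a half-open dyadic interval $I$ of length $2^{-j}$, $0\le j<J$, with consecutive quarters $I^1,\ldots,I^4$, set
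\[
\psi_I=\one_{I^3\cup I^4}-\one_{I^1\cup I^2},\qquad
Q_I=(I^1\times I^3)\cup(I^2\times I^4),
\]
\[
\theta_I(x)=\frac1{|I|}\int\psi_I(z)g_0(z,x)\,dz,\qquad
T_I=\frac{4(B_2-B_1)\one\{(Z_1,Z_2)\in Q_I\}}{|I|^2\,q_n(Z_1,Z_2\mid X)} .
\]
Include one further index $I=*$, with $\psi_*=1$ and $|I|=1$. Define $T_*$ as $T_{[0,1)}$ with $B_2+B_1$ in place of $B_2-B_1$.

Let $\mathcal H_n$ be the class of rectified linear unit networks on $[0,1]^p$ with depth $\lceil C_0L\rceil$, width $\lceil C_0V_n\rceil$ and at most $C_0V_nL$ nonzero parameters, all in $[-1,1]$. Here $V_n\to\infty$, $V_n\le n$, and $C_0$ is large. By Theorem 5 and Lemma 5 of \citet{sh}, uniformly over $f_0$ in a fixed $\beta$-H\"older ball,
\begin{equation}\label{nets}
\inf_{f\in\mathcal H_n}\|f-f_0\|_\infty\lesssim V_n^{-\beta/p},
\qquad
\log\mathcal N(1/n,\mathcal H_n,\|\cdot\|_\infty)\lesssim V_nL^3,
\end{equation}
where $\mathcal N$ is the covering number. Let $\widehat\theta_I$ be the least squares fit of $T_I$ on $X$ over the members of $\mathcal H_n$ clipped to $[0,\Lambda|I|]$, and define
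\[
\widehat g_n(z,x)=\sum_I\widehat\theta_I(x)\psi_I(z).
\]

\section{Minimax Risk and Convergence Rates}\label{sec:rate}

Let $v_p$ be the volume of the Euclidean unit ball in $\mathbb R^p$. Put $C_*=1$ if $p=0$, and otherwise
\[
C_*=\left(\frac{v_p\beta}{\beta+p}\right)^{2\rho}\left\{\frac{(2\beta+p)R^2}{p}\right\}^{1-2\rho}.
\]
Part (a) below is the familiar current-status rate, included to show that scheduling cannot improve it.

\begin{thm}\label{main}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] $\mathcal R_n(1)\asymp n^{-2\beta/(3\beta+p)}$.
\item[(b)] Uniformly over $K\ge2$,
\[
\mathcal R_n(K)\asymp\left\{\frac1n\left(1+\frac{\log^2n}{K}\right)\right\}^{2\rho}.
\]
\item[(c)] If $2\le K=o(\log^2n)$, then
\[
\mathcal R_n(K)=\{1+o(1)\}\,C_*\left\{\frac{\rho^2\log^2n}{\pi^2(K-1)n}\right\}^{2\rho}.
\]
In particular, $\mathcal R_n(K)\sim\log^2n/\{4\pi^2(K-1)n\}$ when $p=0$.
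\end{enumerate}
\end{thm}

{\em Proof.}
For $p\ge1$ and a noise level $\varepsilon>0$, choose $m$ in \eqref{est} so that
\begin{equation}\label{m}
\varepsilon m^{2\beta}\sum_\nu w_\nu(1-w_\nu)=R^2 .
\end{equation}
As $\varepsilon\to0$, Riemann sums give $\sum w_\nu\sim m^pv_p\beta/(\beta+p)$ and $\sum w_\nu(1-w_\nu)\sim p(2\beta+p)^{-1}\sum w_\nu$. Hence
\begin{equation}\label{pinsker}
\varepsilon\sum_\nu w_\nu\sim C_*\varepsilon^{2\rho},\qquad \varepsilon m^p\asymp\varepsilon^{2\rho}.
\end{equation}
For $p=0$ take $m=1$. The only weight is then $w_0=1$, and \eqref{pinsker} is trivial.

\medskip\noindent{\em Step 1: upper bound for $K\ge2$.}
Examinations can be omitted, so assume $K\le L^2$. The point $Y-U$ is uniform on the circle and independent of $(X,Y,\ell)$. This has three consequences. First, $(D,M-Y)$ is independent of $(X,Y)$. Second, given $D$, the circular difference $M-Y$ is uniform on $[-D/2,D/2]$. Third, $P(D=\ell\mid\ell)\ge(K-1)\ell$. The first two give
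\[
E[\sinc(kD)\sin\{2\pi k(z-M)\}\mid X,Y]=\lambda_k\sin\{2\pi k(z-Y)\}.
\]
Compare \eqref{xi} with the expansion
\[
\one(y\le z)=z+\frac12-y+\sum_{k\ge1}\frac{\sin\{2\pi k(z-y)\}}{\pi k}.
\]
The function $\bar g(z,x)=E\{\xi(z)\mid X=x\}$ differs from $g_0$ only by the terms with $k>N$. By Parseval's identity,
\begin{equation}\label{bias}
\|\bar g(\cdot,x)-g_0(\cdot,x)\|^2
=\sum_{k>N}\frac{|E(e^{2\pi\mathrm ikY}\mid X=x)|^2}{2\pi^2k^2}\le\frac{\Lambda}{N^2}.
\end{equation}

For $k\le K/2$, the event $\ell=1/K$ gives $\lambda_k\ge4\eta/\pi^2$. For $K/2<k\le N$, the third consequence and $\int_0^\infty\sinc^2=1/2$ give
\[
\lambda_k\ge\frac{(1-\eta)(K-1)}{\log(N/\eta)}\int_{\eta/N}^{1/K}\sinc^2(k\ell)\,d\ell
\ge\frac{(1-\eta)(K-1)}{2k\log(N/\eta)}\left(1-2\eta-\frac{2K}{\pi^2k}\right).
\]
The last factor exceeds $1/3$, so its reciprocal is at most $1+6\eta+K/k$. The expected squared norm of the sum in \eqref{xi}, given $X$, is therefore
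\[
\sum_{k=1}^N\frac1{2\pi^2k^2\lambda_k}
\le\frac C\eta+\frac{\log(N/\eta)\{(1+6\eta)\log N+C\}}{\pi^2(1-\eta)(K-1)} .
\]
The other terms of \eqref{xi} are bounded. Using $(a+b)^2\le(1+\eta^{-1})a^2+(1+\eta)b^2$, we obtain for large $n$
\[
E(\|\xi\|^2\mid X)\le\sigma^2:=C/\eta+(1+C\eta)\tau,
\]
with $\tau$ as in \eqref{tau}.

Take $\varepsilon=\sigma^2/n$. The integrated variance of $\widetilde g_n$ is at most $\varepsilon\sum w_\nu^2$. For $g\in\mathcal G$, \eqref{m} gives $\sum(1-w_\nu)^2\|g_\nu\|^2\le\varepsilon\sum w_\nu(1-w_\nu)$, and both sides vanish if $p=0$. Since $0\le w_\nu\le1$, these bounds and \eqref{bias} yield
\begin{equation}\label{upper}
\{E\,d^2(\widetilde g_n,g_0)\}^{1/2}\le\Big(\varepsilon\sum_\nu w_\nu\Big)^{1/2}+\frac{\sqrt\Lambda}{N}.
\end{equation}
With \eqref{pinsker} and a fixed $\eta$, this is the upper bound in (b). In (c) we have $\tau\to\infty$, so $C/\eta$ and the last term of \eqref{upper} are negligible. Letting $\eta\to0$ gives the upper bound in (c).

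\medskip\noindent{\em Step 2: upper bound for $K=1$.}
Take $Z$ uniform, and replace \eqref{xi} by
\[
\xi(z)=z+(B-Z)\sum_{|k|\le N}e^{2\pi\mathrm ik(z-Z)}.
\]
Its conditional mean is again $\bar g$, and $\|\xi\|^2\le CN$. Thus \eqref{upper} bounds the risk by $C\{(N/n)^{2\rho}+N^{-2}\}$. Now choose $N\asymp n^{\beta/(3\beta+p)}$.

\medskip\noindent{\em Step 3: information under an arbitrary schedule.}
Fix $0<\eta<\min(\Lambda-1,\rho/4,1/10)$. Let $e_a(z,x)$, $a\in\mathcal A$, be finitely many orthonormal functions that are Lipschitz in $z$ and vanish at $z=0,1$. Put
\[
g_\theta(z,x)=z+\sum_a\theta_ae_a(z,x).
\]
Let $\mu$ be a prior density such that $\sqrt\mu$ is Lipschitz with compact support. Suppose that $g_\theta\in\mathcal G$ and $|\partial_zg_\theta-1|\le\eta$ on this support.

Given $\omega$ and the covariates, the schedule is a finite decision tree. Each leaf is an event $\{Y_1\in I_1,\ldots,Y_n\in I_n\}$ and has probability $\prod_ig_\theta(I_i,X_i)$. Each factor is affine in $\theta$. Differentiating the log-likelihood twice shows that the Fisher information for $\theta_a$ is
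\[
E_\theta\sum_i\frac{e_a(I_i,X_i)^2}{g_\theta(I_i,X_i)^2}.
\]
Let $\mathcal P_i$ be the partition of $[0,1]$ formed by the times at which subject $i$ would be examined if all of that subject's results were zero. It depends only on $\omega$, the covariates and the other event times. Examinations after a first positive result do not shorten $I_i$, so $I_i$ is the cell of $\mathcal P_i$ containing $Y_i$. Integrating out $Y_i$, the information averaged over $\mu$ satisfies
\begin{equation}\label{info}
\mathcal I_a\le\frac1{1-\eta}\,E\sum_{i=1}^n\sum_{I\in\mathcal P_i}\frac{e_a(I,X_i)^2}{|I|}.
\end{equation}

Put $\mathcal J_a=4\int(\partial_a\sqrt\mu)^2$. The van Trees inequality states that every estimator of $\theta_a$ has Bayes risk at least $(\mathcal I_a+\mathcal J_a)^{-1}$. Applying it to the coefficients of $\widehat g-z$ gives
\begin{equation}\label{vt}
\sup_{g_0\in\mathcal G}E\,d^2(\widehat g,g_0)\ge\sum_a\frac1{\mathcal I_a+\mathcal J_a}.
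\end{equation}

\medskip\noindent{\em Step 4: the sharp lower bound.}
Let $2\le K\le L^2$ and $\varepsilon=\tau/n$. All limits in this step are uniform in $K$. Define
\[
\mathcal K=\{k\in\mathbb N:n^\eta\le k\le n^{\rho-\eta}\},\qquad
H=\sum_{k\in\mathcal K}\frac1k\sim(\rho-2\eta)L,
\]
\[
u_k(z)=\sqrt{\frac2{1-2\eta}}\,\sin\left\{\frac{\pi k(z-\eta)}{1-2\eta}\right\}\one(\eta\le z\le1-\eta).
\]
Use the functions $e_{\nu k}=u_k\phi_\nu$ with $|\nu|<m$ and $k\in\mathcal K$.

The functions $(1-2\eta)u_k'/(\pi k)$ are orthonormal. Bessel's inequality applied to $\one_I$ gives, for every interval,
\[
\sum_{k\in\mathcal K}\frac{u_k(I)^2}{k^2|I|}\le\frac{\pi^2}{(1-2\eta)^2}.
\]
If $I$ has an endpoint at $0$ or $1$, then $u_k(I)=0$ unless $|I|\ge\eta$, so the same sum is at most $C/(\eta n^\eta)$. Each $\mathcal P_i$ has at most $K-1$ other cells. Since $E\phi_\nu^2(X)=1$, it follows from \eqref{info} that, for large $n$ and every $\nu$,
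\begin{equation}\label{budget}
\sum_{k\in\mathcal K}\frac{\mathcal I_{\nu k}}{k^2}\le(1+C\eta)\pi^2(K-1)n\le(1+C\eta)\frac{H^2}{\varepsilon}.
\end{equation}

To construct the prior, set
\[
s_\nu=(1-\eta)\,\varepsilon\min\{w_\nu/(1-w_\nu),\,1/\eta\}.
\]
Let $\mu_0$ be the density of independent variables $\theta_{\nu k}\sim N\{0,s_\nu/(kH)\}$. The requirements on $g_\theta$ in Step 3 hold on the unit ball of the norm
\[
\|\theta\|_*=\max\Big\{\eta^{-1}\|\partial_zg_\theta-1\|_\infty,\ R^{-1}\Big(\sum_{\nu,k}|\nu|^{2\beta}\theta_{\nu k}^2\Big)^{1/2}\Big\}.
\]
We claim that $\|\theta\|_*\le1-\eta/4$ with $\mu_0$-probability tending to one.

By \eqref{m}, $\sum|\nu|^{2\beta}s_\nu\le(1-\eta)R^2$. The quadratic form in the norm thus has mean at most $(1-\eta)R^2$. Its variance tends to zero, because each term has mean at most $R^2/(n^\eta H)$. Next, $\partial_zg_\theta-1$ vanishes outside $[\eta,1-\eta]\times[0,1]^p$. Inside, it is a centered Gaussian trigonometric polynomial of degree at most a power of $n$. By \eqref{pinsker}, its pointwise variance is at most
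\[
C\eta^{-1}\varepsilon m^pn^{2\rho-2\eta}=O(n^{-\eta}).
\]
Its supremum norm is at most twice its largest absolute value on a grid of polynomial size. A Gaussian union bound shows that this tends to zero in probability, which proves the claim.

Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one on $[0,1-\eta/4]$ and to zero on $[1,\infty)$. Take
\[
\mu(\theta)\propto\chi(\|\theta\|_*)^2\mu_0(\theta).
\]
By the claim, the normalizing constant tends to one. The derivative of $\|\theta\|_*$ in $\theta_{\nu k}$ is bounded by $Ck/\eta+|\nu|^\beta/R$. Its square is $o(kH/s_\nu)$ uniformly in $(\nu,k)$, because $ks_\nu\to0$ and $|\nu|^{2\beta}s_\nu\le R^2$. The product rule and the triangle inequality in $L_2$ now give
\[
\mathcal J_{\nu k}\le\{1+o(1)\}\,kH/s_\nu .
\]
By the Cauchy--Schwarz inequality and \eqref{budget},
\[
\sum_{k\in\mathcal K}\frac1{\mathcal I_{\nu k}+\mathcal J_{\nu k}}
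\ge\frac{H^2}{\sum_k(\mathcal I_{\nu k}+\mathcal J_{\nu k})/k^2}
\ge\frac{1-C\eta}{\varepsilon^{-1}+s_\nu^{-1}}
\ge(1-C\eta)\,\varepsilon w_\nu .
\]
Sum over $\nu$, apply \eqref{vt} and \eqref{pinsker}, and let $\eta\to0$. This gives $\mathcal R_n(K)\ge\{1-o(1)\}C_*(\tau/n)^{2\rho}$. It proves (c), and also (b) for $K\le L^2$.

\medskip\noindent{\em Step 5: the remaining lower bounds.}
Divide $[1/4,3/4]$ into $r$ equal intervals and $[0,1]^p$ into $b^p$ equal cubes. In each product cell, place a rescaled copy $e_a$ of a fixed smooth, compactly supported bump, normalized in $L_2$. Give the $\theta_a$ independent squared-cosine priors on $[-n^{-1/2},n^{-1/2}]$, so that $\mathcal J_a\le Cn$.

Put $\delta^2=rb^p/n$. Then $|\partial_zg_\theta-1|\le C\delta r$, and the $x$-derivatives of $g_\theta-z$ of order $j$ are bounded by $C_j\delta b^j$. Interpolation between integer orders bounds the Sobolev sum by $C\delta^2b^{2\beta}$. So the prior meets the requirements of Step 3 if $\delta r$ and $\delta b^\beta$ are small enough. If also $\sum_a\mathcal I_a\le Cn|\mathcal A|$, then \eqref{vt} and the Cauchy--Schwarz inequality give the lower bound $c\delta^2$.

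When $K=1$, the inner sum in \eqref{info} is at most $8e_a(z_i,X_i)^2$, where $z_i$ is the cut point of $\mathcal P_i$. The supports are disjoint, so $\sum_ae_a^2\le C|\mathcal A|$, as required. Taking $b=\lceil cn^{1/(3\beta+p)}\rceil$ with $c$ small and $r=\lceil b^\beta\rceil$ proves (a).

For arbitrary $K$, take $r=1$. The inner sum is at most $\int(\partial_ze_a)^2dz$, so $\mathcal I_a\le Cn$. Taking $b=\lceil cn^{1/(2\beta+p)}\rceil$ gives $\mathcal R_n(K)\gtrsim n^{-2\rho}$, which proves (b) for $K>L^2$. \hfill$\square$

\medskip
Part (b) needs no regularity in time. For arbitrary conditional laws on $[0,1]$, including laws with atoms, the sum in \eqref{bias} is at most $1/N$. Step 1 with $N=n$ then gives the same order.

The next theorem allows any covariate distribution and covariate-dependent examination times. The event time need not lie in $[0,1]$, and $g_0$ need not stay away from zero and one.

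\begin{thm}\label{nn}
Let $K=2$, let the design be multiscale, and suppose that $g_0$ is $\Lambda$-Lipschitz in $z\in[0,1]$.
\begin{enumerate}
\item[(a)] Let $p\ge1$ and $a_n=\max_I\inf_{f\in\mathcal H_n}\|f-\theta_I\|_\infty$. With $X$ independent of the sample,
\[
\sup_{0\le z<1}E\{\widehat g_n(z,X)-g_0(z,X)\}^2\lesssim L^2\left(a_n^2+V_nL^4/n\right).
\]
In particular, if the functions $g_0(z,\cdot)$ lie in a fixed $\beta$-H\"older ball and $V_n\asymp(n/L^4)^{p/(2\beta+p)}$, then
\[
d(\widehat g_n,g_0)=O_p\left\{n^{-\beta/(2\beta+p)}(\log n)^{1+4\rho}\right\},
\]
which is $o_p(n^{-1/4})$ when $\beta>p/2$.
\item[(b)] Fix $z\in(0,1)$, and suppose that the marginal distribution function $F_0$ of $Y$ has a density bounded away from zero near $z$. Let $\bar\zeta$ and $\widehat s^{\,2}$ be the sample mean and variance of $\zeta=\sum_IT_I\psi_I(z)$. Then $\widehat s$ is of exact order $\log n$ in probability, and
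\[
\sqrt n\,\{\bar\zeta-F_0(z)\}/\widehat s\ \longrightarrow\ N(0,1)\quad\text{in distribution}.
\]
\end{enumerate}
\end{thm}

{\em Proof.}
For dyadic $I$,
\[
E(T_I\mid X=x)=\frac4{|I|^2}\iint_{Q_I}\{g_0(v,x)-g_0(u,x)\}\,du\,dv=\theta_I(x),
\]
and likewise $E(T_*\mid X)=\theta_*(X)$. Gaps in $Q_I$ lie between $|I|/4\ge n^{-1/2}$ and $|I|$. Hence \eqref{design} and the Lipschitz condition give
\begin{equation}\label{T}
0\le T_I\le CL/|I|,\qquad 0\le\theta_I\le\Lambda|I|,\qquad E(T_I^2\mid X)\le CL .
\end{equation}
The Haar sum $\sum_I\theta_I(x)\psi_I(z)$ is the average of $g_0(\cdot,x)$ over the dyadic interval of length $2^{-J}$ containing $z$. It is therefore within $Cn^{-1/2}$ of $g_0(z,x)$.

For (a), let $P_n$ and $P$ denote empirical and population means. For a clipped network $f$, put $W_f=\{f(X)-T_I\}^2-\{\theta_I(X)-T_I\}^2$. The clipping offsets the large values of $T_I$. Indeed, by \eqref{T},
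\[
PW_f=P(f-\theta_I)^2,\qquad |W_f|\le CL,\qquad PW_f^2\le CL\,PW_f .
\]
By Bernstein's inequality, $PW_f-2P_nW_f$ exceeds $t>0$ with probability at most $e^{-cnt/L}$. Changing $f$ uniformly by $O(1/n)$ changes $W_f$ by at most $C(1+T_I)/n$, which has mean $O(1/n)$. A union bound over the cover in \eqref{nets} gives
\[
E\sup_f(PW_f-2P_nW_f)\lesssim V_nL^4/n .
\]
Since $\widehat\theta_I$ minimizes $P_nW_f$, it follows that $E\,P(\widehat\theta_I-\theta_I)^2\le2a_n^2+CV_nL^4/n$. Only $J+1\lesssim L$ of the $\psi_I$ are nonzero at any $z$, which proves the first bound. In the H\"older case, each $\theta_I$ lies in the same ball, so $a_n\lesssim V_n^{-\beta/p}$.

For (b), the sets $Q_I$ of distinct dyadic intervals are disjoint, because $I$ is the smallest dyadic interval containing both coordinates of a point of $Q_I$. For all sufficiently short $I\ni z$, we have $ET_I\asymp|I|$, and the nonzero values of $T_I$ are of order $L/|I|$. Thus $ET_I^2\asymp L$. Together with \eqref{T}, this gives
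\[
\operatorname{var}\zeta\asymp L^2,\qquad E\zeta^4\lesssim\sum_{j<J}L^34^j\lesssim L^3n .
\]
Therefore $E\zeta^4/\{n(\operatorname{var}\zeta)^2\}\to0$. This implies both Lyapunov's condition and $\widehat s^{\,2}/\operatorname{var}\zeta\to1$ in probability. The bias is $O(n^{-1/2})$, which is negligible relative to $Ln^{-1/2}$. \hfill$\square$

\medskip
Both estimators above use the design. The last theorem shows that the usual likelihood estimator obtains a nearly parametric rate without knowing it. The powers of $\log n$ in Theorems~\ref{nn}(a) and~\ref{mle} are not claimed to be sharp.

Let $p=0$ and $K=2$. Let $I_i$ be the one of $[0,Z_{i1}]$, $(Z_{i1},Z_{i2}]$, $(Z_{i2},1]$ that contains $Y_i$. Let $\widehat F_n$ be any maximizer of $\sum_i\log F(I_i)$ over probability measures on $[0,1]$.

\begin{thm}\label{mle}
Suppose that $F_0$ is a distribution on $[0,1]$ with a positive Lipschitz density $f_0$. Put $h=n^{-1/2}$ and $A=[h,1-h]$. Suppose that the examination pairs are independent of each other and of the event times, with density
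\[
q_n(u,v)=\frac{\alpha_n(u,v)}{L(v-u)}\,\one(u,v\in A,\ v-u\ge h).
\]
Here the unknown functions $\alpha_n$ on $\{0\le u\le v\le1\}$ are Lipschitz, bounded and bounded away from zero, uniformly in $n$. Then, with probability at least $1-C/n$,
\[
\int_0^1|\widehat F_n(t)-F_0(t)|\,dt\le C\,n^{-1/2}\log^5n .
\]
\end{thm}

{\em Proof.}
Let $\Pi$ be the sum of the laws of the three intervals $[0,Z_1]$, $(Z_1,Z_2]$ and $(Z_2,1]$. The law of $I_i$ is $P(dI)=F_0(I)\Pi(dI)$, and $P_n$ now denotes its empirical version. Write $\Delta=\widehat F_n-F_0$ for both the function and the signed measure.

\medskip\noindent{\em Step 1: two uniform bounds.}
All intervals have length at least $h$. For every $y$, we have $\Pi\{I\ni y\}=1$ and $\Pi\{I\ni y:|I|\le s\}\le Cs$. With $\delta=\max(|y-y'|,h)$, it follows that
\begin{equation}\label{Pi}
\int_{I\ni y}\frac{d\Pi}{F_0(I)}\le CL,\qquad \int_{I\ni y,y'}\frac{d\Pi}{F_0(I)^3}\le\frac C{\delta^2}.
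\end{equation}
Define
\[
\Gamma_1(y)=P_n\frac{\one(y\in I)}{F_0(I)}-1,\qquad
\Gamma_2(y,y')=(P_n-P)\frac{\one(y,y'\in I)}{F_0(I)^2}.
\]
The summands are bounded by $C/h$ and $C/\delta^2$, and their second moments are the integrals in \eqref{Pi}. Bernstein's inequality gives, with probability at least $1-C/n$,
\begin{equation}\label{Gamma}
|\Gamma_1(y)|\le CLh,\qquad |\Gamma_2(y,y')|\le CLh/\delta
\end{equation}
on a grid of mesh $n^{-3}$.

With probability at least $1-C/n$, no two examination times are within $n^{-3}$ of each other. Moving $y$ and $y'$ to the grid then changes at most two summands, and changes the expectation in $\Gamma_2$ by $O(n^{-2})$. So \eqref{Gamma} holds for all $y,y'$. The rest of the argument is deterministic on this event.

\medskip\noindent{\em Step 2: the linearized score is small.}
Moving mass toward a point $y$ cannot increase the likelihood, so $P_n\{\one(y\in I)/\widehat F_n(I)\}\le1$. By convexity of $1/x$,
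\[
S_n(y):=P_n\frac{\one(y\in I)\Delta(I)}{F_0(I)^2}
\ge P_n\frac{\one(y\in I)}{F_0(I)}-P_n\frac{\one(y\in I)}{\widehat F_n(I)}
\ge\Gamma_1(y)\ge-CLh .
\]
Also $\int S_n\,dF_0=\int\Gamma_1\,d\Delta\le CLh$. These two bounds imply $\int_0^1|S_n|\le CLh$.

Define $S$ as $S_n$ with $P$ in place of $P_n$. Then $S_n(y)-S(y)=\int\Gamma_2(y,y')\,\Delta(dy')$, so \eqref{Gamma} gives $\int_0^1|S|\le CL^2h$. For bounded measurable $\varphi$, put
\[
\mathcal E(\varphi)=\int\frac{\Delta(I)\varphi(I)}{F_0(I)}\,d\Pi .
\]
If $\varphi$ is Lipschitz, then $\mathcal E(\varphi)=\int_0^1S\varphi'$. This identity and \eqref{Pi} give, respectively,
\begin{equation}\label{E}
|\mathcal E(\varphi)|\le CL^2h\operatorname{Lip}(\varphi),\qquad
|\mathcal E(\varphi)|\le CL\|\varphi\|_\infty .
\end{equation}

\medskip\noindent{\em Step 3: an integral equation.}
Let $q^{(1)}$ and $q^{(2)}$ be the marginal densities of $Z_1$ and $Z_2$. They are bounded, and their sum is bounded away from zero on $A$. If $\varphi$ vanishes outside $A$, then $\mathcal E(\varphi)=\int_A\Delta(t)\,\mathcal L\varphi(t)\,dt$, where
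\[
\mathcal L\varphi(t)=\kappa(t)\varphi(t)+\int_AG(t,s)\{\varphi(t)-\varphi(s)\}\,ds,
\]
\[
\kappa=\frac{q^{(1)}}{F_0}+\frac{q^{(2)}}{1-F_0},\qquad
G(t,s)=\frac{q_n(t\wedge s,t\vee s)}{|F_0(t)-F_0(s)|}.
\]
After division by $\kappa(t)+\int G(t,s)\,ds$, the operator $\mathcal L$ is the identity minus a positive strict contraction in the supremum norm. By the Neumann series, it has a positive inverse. Let $\varphi$ solve $\mathcal L\varphi=\operatorname{sign}\Delta$ on $A$, and extend it by zero to $\mathbb R$. Then
\[
\int_A|\Delta(t)|\,dt=\mathcal E(\varphi).
\]
For $t\in A$, direct calculation gives
\[
\mathcal L\{F_0(1-F_0)\}(t)=\int q_n(t,s)F_0(s)\,ds+\int q_n(s,t)\{1-F_0(s)\}\,ds\ge c/L .
\]
Positivity of the inverse therefore yields
\begin{equation}\label{barrier}
|\varphi(t)|\le CL\,t(1-t),\qquad |\kappa(t)\varphi(t)|\le CL,\qquad t\in A .
\end{equation}

For $s,t\in A$ with $|s-t|\ge h$, the Lipschitz assumptions give
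\[
L\,G(t,s)=\frac{\alpha_n(t,t)}{f_0(t)(t-s)^2}+O(|t-s|^{-1}).
\]
If exactly one of $s,t$ lies in $A$ and $|s-t|\ge h$, then \eqref{barrier} gives $|\varphi(t)-\varphi(s)|\le CL\min(|t-s|,1)$. Combining these facts with $|\mathcal L\varphi|\le1$ and \eqref{barrier}, we obtain
\[
\sup_{t\in\mathbb R}\left|\int_{|s-t|\ge h}\frac{\varphi(t)-\varphi(s)}{(t-s)^2}\,ds\right|\le CL^2 .
\]
Let $\gamma(s)=h(2s^2)^{-1}\one(|s|\ge h)$, a probability density. The last bound says that $e=\varphi-\gamma*\varphi$ satisfies $\|e\|_\infty\le CL^2h$.

\medskip\noindent{\em Step 4: regularity of the solution.}
We first show that
\begin{equation}\label{kernel}
\|(\gamma^{*j})'\|_1\le C/(jh),\qquad j\ge3 .
\end{equation}
By scaling, take $h=1$. The Fourier transform of $\gamma$ is
\[
\widehat\gamma(t)=\int_1^\infty\frac{\cos ts}{s^2}\,ds=1-|t|\int_{|t|}^\infty\frac{1-\cos s}{s^2}\,ds .
\]
It is Lipschitz. It equals $1-\pi|t|/2+o(|t|)$ near zero, has modulus below one elsewhere, and is $O(1/|t|)$ at infinity. Hence $|\widehat\gamma(t)|\le(1+c|t|)^{-1}$. For $u=(\gamma^{*j})'$, this gives $\|\widehat u\|_2\le Cj^{-3/2}$ and $\|\widehat u\,'\|_2\le Cj^{-1/2}$. Split $\int|u(s)|\,ds$ at $|s|=j$. The Cauchy--Schwarz inequality and Plancherel's identity give
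\[
\|u\|_1\le Cj^{1/2}\|\widehat u\|_2+Cj^{-1/2}\|\widehat u\,'\|_2\le C/j,
\]
which is \eqref{kernel}.

Iterating $\varphi=e+\gamma*\varphi$ gives $\varphi=\varphi_1+\varphi_2$, where
\[
\varphi_1=\sum_{j=0}^2\gamma^{*j}*e,\qquad
\varphi_2=\sum_{j=3}^{n-1}\gamma^{*j}*e+\gamma^{*n}*\varphi .
\]
Here $\|\varphi_1\|_\infty\le CL^2h$. By \eqref{kernel} and \eqref{barrier}, $\operatorname{Lip}(\varphi_2)\le CL^3$. Applying \eqref{E} to the two parts,
\[
\int_0^1|\Delta(t)|\,dt\le2h+|\mathcal E(\varphi_1)|+|\mathcal E(\varphi_2)|\le CL^5h,
\]
as asserted. \hfill$\square$

\end{document}
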